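\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Corollary}[Lemma]{Corollary}
\newtheorem{Definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\pb}{\overline{p}}
\newcommand{\qb}{\overline{q}}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Detection capacity of finite multidetector networks at small outage probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source is to be detected by $n$ detectors, one of which is consulted in each time slot. The detection probabilities are independent with law $\nu$ and are unknown to the scheduler. For finitely supported $\nu$, Ganesan (2017) found the limit of the best mean detection time as $n\to\infty$ and described the schemes that attain it.

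We allow any nondegenerate $\nu$ on $[0,1]$ that is not concentrated on $\{0,1\}$. For rounds much longer than $\log n$, we determine the least mean detection time that can be guaranteed outside a set of configurations of probability $\epsilon$. The error is $O(1/n)$, and $o(1/n)$ for nonlattice $\nu$, uniformly from exponentially small $\epsilon$ up to a constant $\epsilon_0(\nu)$. For nonlattice $\nu$ this gives a three term expansion of the capacity and exact asymptotics for the least outage probability. We also show that Ganesan's two conditions characterize the capacity achieving schemes if and only if $\int p^{-1}\nu(dp)<\infty$. For such $\nu$ and fixed $\epsilon\le\epsilon_0$, we characterize the schemes that are optimal up to $o(n^{-1/2})$.

\vspace{0.1in}\noindent\textbf{Key words:} detection capacity, outage probability, Edgeworth expansion.
\end{abstract}

\section{Introduction}
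\subsection*{Model Description}
We work in the model of Ganesan (2017). Detectors $1,\ldots,n$ listen for a source during a round of $r=r(n)$ time slots, where $r=\infty$ is allowed. In slot $t$ a single detector $\pi(t)$ is consulted. It succeeds with probability $p_{\pi(t)}$, independently of the earlier slots. The first successful slot is denoted by $T_{det}$, so the time spent in the round is $\min(T_{det},r)$. Unless we say otherwise, we assume that
\begin{equation}\label{round}
r(n)/\log n\longrightarrow\infty .
\end{equation}

\subsubsection*{Randomness in configuration}
The detection probabilities are independent random variables $P_1,\ldots,P_n$ with a common law $\nu$ on $[0,1]$. The symbols $\Prb$ and $\E$ refer to this randomness alone. Let $\mu,\sigma^2$ and $\kappa_3$ be the mean, variance and third central moment of $\nu$, and let $p_{min}\ge0$ be the least point of its support. Our standing assumption on $\nu$ is
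\begin{equation}\label{law}
\sigma^2>0\quad\text{and}\quad\nu((0,1))>0 .
\end{equation}
When $\sigma=0$ all schemes perform equally well. We call $\nu$ \emph{nonlattice} if it is not supported on a set of the form $u+h\mathbb{Z}$. We write
\[q_i=1-P_i,\qquad \lambda=1-\mu,\qquad \pb=\frac1n\sum_{i=1}^nP_i .\]

For $\theta\ge0$ let $\nu_\theta(dp)$ be the law proportional to $e^{-\theta p}\nu(dp)$. Its mean decreases continuously and strictly from $\mu$ to $p_{min}$ as $\theta$ increases. For $x\in(p_{min},\mu]$, let $\theta(x)$ be the parameter for which the mean is $x$, let $v(x)$ be the variance of $\nu_{\theta(x)}$, and let
\[I(x)=-x\theta(x)-\log\E e^{-\theta(x)P_1}\]
be Cram\'er's rate function.

\subsubsection*{Randomness in Detection Schemes}
A \emph{detection scheme} is a random sequence $\Pi=(\Pi(t))_{t\le r}$ of detectors, independent of the configuration and of the detectors' decisions. We use $\Prb_{sch}$ and $\E_{sch}$ for its law. Given the configuration, the mean time spent in the round is
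\begin{equation}\label{Fdef}
F=\E_{sch}\sum_{0\le j<r}q_{\Pi(1)}\cdots q_{\Pi(j)} .
\end{equation}
Ganesan uses the probability $S$ of detection within the round and the truncated mean $T=F-r(1-S)$. In his setting $\nu$ has finite support in $(0,1)$, so $1-S\le(1-p_{min})^r$. Hence $F-T=o(1)$ if $r\to\infty$, and $F-T=o(1/n)$ under (\ref{round}). In that setting the results below therefore hold for $T$ as well.

\subsection*{Detection Capacity}
We keep track of both the size of the network and the probability of the configurations on which a scheme is allowed to be slow.

\begin{Definition}
For $0<\epsilon<1$, the detection time of $\Pi$ at outage probability $\epsilon$, and the corresponding capacity of a network of $n$ detectors, are
\[T_\Pi(\epsilon)=\min\{s\le\infty:\Prb(F>s)\le\epsilon\},\qquad T_{cap}(n,\epsilon)=\inf_\Pi T_\Pi(\epsilon).\]
\end{Definition}

Theorem 1 of Ganesan (2017) concerns finitely supported $\nu$ and the limit $n\to\infty$ followed by $\epsilon\to0$. It says that the limiting capacity is $1/\mu$, and that a sequence of schemes attains it if and only if, for each fixed $k$,
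\begin{itemize}
\item[$(a1)$] $a_k:=\Prb_{sch}(\Pi(1),\ldots,\Pi(k)\text{ are distinct})\to1$;
\item[$(a2)$] $b_k\to1$, where $b_k$ is the probability that two independent copies of $\Pi$ use disjoint sets of detectors in their first $k$ slots.
\end{itemize}
It gives no rate for the detection time or for the outage probability.

Our main result expresses $T_{cap}(n,\epsilon)$ through the quantile
\[x_n(\epsilon)=\max\{x:\Prb(\pb<x)\le\epsilon\}\]
of the sample mean. The \emph{shuffled round robin} is the scheme that draws a uniformly random permutation of the detectors and runs through it repeatedly.

\begin{Theorem}\label{main}
Assume (\ref{round}) and (\ref{law}). There is $\epsilon_0=\epsilon_0(\nu)\in(0,\frac12)$ with the following property. Fix $x_0\in(p_{min},\mu)$ and write $x=x_n(\epsilon)$. Then, as $n\to\infty$ and uniformly for $e^{-nI(x_0)}\le\epsilon\le\epsilon_0$,
\begin{equation}\label{main1}
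T_{cap}(n,\epsilon)=\frac1x+O\!\left(\frac1n\right).
\end{equation}
If $\nu$ is nonlattice, then uniformly in the same range,
\begin{equation}\label{main2}
T_{cap}(n,\epsilon)=\frac1x-\frac{v(x)}{nx^3}+o\!\left(\frac1n\right).
\end{equation}
The detection time $T_\Pi(\epsilon)$ of the shuffled round robin satisfies the same estimates.
\end{Theorem}

The two ends of the range give explicit formulas. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\Pb=1-\Phi$.

\begin{Corollary}\label{cor}
Assume (\ref{round}) and (\ref{law}).

$(i)$ Fix $\epsilon\in(0,\epsilon_0]$ and let $\Pb(z)=\epsilon$. Then
\[T_{cap}(n,\epsilon)=\frac1\mu+\frac{\sigma z}{\mu^2\sqrt n}+\left(\frac{\sigma^2}{\mu^3}-\frac{\kappa_3}{6\sigma^2\mu^2}\right)\frac{z^2-1}{n}+R_n,\]
where $R_n=O(1/n)$ always and $R_n=o(1/n)$ if $\nu$ is nonlattice.

$(ii)$ Fix $x\in(p_{min},\mu)$. The least outage probability $\epsilon^*_n=\inf_\Pi\Prb(F>1/x)$ is of exact order $n^{-1/2}e^{-nI(x)}$. If $\nu$ is nonlattice, then
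\[\epsilon_n^*=(1+o(1))\,\frac{e^{-\theta(x)v(x)/x}}{\theta(x)\sqrt{2\pi nv(x)}}\;e^{-nI(x)} .\]
\end{Corollary}

We next describe the optimal schemes. For a set $A$ of detectors, let
\[h_A=\sum_{0\le k<r}\lambda^{k-|A|}\,\Prb_{sch}\big(\Pi(1),\ldots,\Pi(k)\text{ are distinct and include all of }A\big).\]
The following conditions say that early repetitions are rare, that the load on the detectors is balanced, and that the pairs used together are spread out.
\begin{itemize}
\item[$(b1)$] $\sum_{1\le k<r}\lambda^k(1-a_k)=o(n^{-1/2})$.
\item[$(b2)$] $\sum_i\big(h_{\{i\}}-\frac{1}{n\mu^2}\big)^2=o(n^{-1})$.
\item[$(b3)$] $\sum_{i<j}h_{\{i,j\}}^2=o(n^{-1})$.
\end{itemize}

\begin{Theorem}\label{char}
Assume (\ref{law}), fix $\epsilon\in(0,\epsilon_0]$, and consider a sequence of schemes, one for each $n$.

$(i)$ Assume only that $r\to\infty$. If $\limsup T_\Pi(\epsilon)\le1/\mu$, then $(a1)$ and $(a2)$ hold and $T_\Pi(\epsilon)\to1/\mu$. If $\E P_1^{-1}<\infty$, then $(a1)$ and $(a2)$ imply that $F\to1/\mu$ in probability. If $\E P_1^{-1}=\infty$, there are schemes satisfying $(a1)$ and $(a2)$ for which $F\to\infty$ in probability.

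$(ii)$ Assume (\ref{round}). If
\begin{equation}\label{second}
T_\Pi(\epsilon)=T_{cap}(n,\epsilon)+o(n^{-1/2}),
\end{equation}
then $(b1)$--$(b3)$ hold. If $\E P_1^{-1}<\infty$, then $(b1)$--$(b3)$ imply (\ref{second}).
\end{Theorem}

Part $(i)$ contains Ganesan's theorem. Part $(ii)$ separates schemes that are all optimal in his sense. For example, the round robin in the order $1,\ldots,n$ from a uniformly random starting point satisfies $(a1)$ and $(a2)$. It violates $(b3)$, because $h_{\{i,i+1\}}\ge1/n$.

A restriction $\epsilon\le\epsilon_0(\nu)$ is unavoidable. Always consulting detector $1$ gives $F\le1/P_1$, so $\sup_nT_{cap}(n,\epsilon)<1/\mu$ whenever $\epsilon>\nu([0,\mu])$. The last quantity can be arbitrarily small even for two point laws. We do not determine the best $\epsilon_0$, or the term of order $1/n$ for lattice laws.

The closest earlier work is Ganesan (2017), and we know of no later improvement of its main theorem. Our refinement is analogous to the finite blocklength analysis of channel capacity in Polyanskiy, Poor and Verd\'u (2010). A linear counterpart of our problem is to choose weights that optimize a tail probability of a weighted Bernoulli sum. There Leong, Dimakis and Ho (2012) showed that equal weights are asymptotically optimal when high reliability is possible. For the regime in which concentrated weights do better, see Fokkink, Meester and Pelekis (2023), Milojevi\'c and Sudakov (2026) and Liu (2026).

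The main difficulty is the lower bound, since for a general scheme $F$ has unbounded degree, is not symmetric and need not be nearly normal. We approximate the law of a minorant of $F$ by a normal law convolved with a noise that depends on the scheme, and show that this noise increases the outage probability. The form of this approximation comes from the convolution theorem of H\'ajek (1970) for regular estimators; see Hirukawa, Taniguchi and Hallin (2026) for a second order version. Our use of the Neyman--Pearson lemma follows an idea of Pfanzagl (1970). Other borrowed tools are credited where they appear.

Section~\ref{prelim} contains the estimates that hold for all schemes. Theorem~\ref{main} and Corollary~\ref{cor} are proved in Section~\ref{pf1}, and Theorem~\ref{char} in Section~\ref{pf2}.

\section{Preliminary estimates}\label{prelim}
Fix $\Theta>0$. In this section the $P_i$ have law $\nu_\theta$ for some $\theta\in[0,\Theta]$, and $\Prb,\E,\mu,\sigma,\lambda,\kappa_3$ and the norms $\|\cdot\|_p$ refer to this law. \emph{All constants and error terms are uniform in $\theta$ and in the scheme.} Lemmas~\ref{mean}--\ref{mom} do not use (\ref{round}), and their constants depend only on $\nu$ and $\Theta$.

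Let $\lambda_m=\E q_1^m$. By the Cauchy--Schwarz inequality and (\ref{law}),
\begin{equation}\label{ratio}
\lambda\le\frac{\lambda_{m+1}}{\lambda_m}\le\frac{\lambda_{m+2}}{\lambda_{m+1}}<1\qquad(m\ge0).
\end{equation}
So $\lambda_{m+m'}/(\lambda_m\lambda_{m'})$ is nondecreasing in $m$ and in $m'$. Its value at $m=m'=1$ is $1+\sigma^2/\lambda^2$, and hence
\begin{equation}\label{super}
\lambda_{m+m'}\ge(1+\sigma^2)\lambda_m\lambda_{m'}\qquad(m,m'\ge1).
\end{equation}

A \emph{word} is a finite, possibly empty, sequence $\omega=(i_1,\ldots,i_j)$ of detectors. Its length is $|\omega|=j$, and $\omega\omega'$ denotes concatenation. Put $\Pi_j=(\Pi(1),\ldots,\Pi(j))$ and
\[Q(\omega)=q_{i_1}\cdots q_{i_j},\qquad\Lambda(\omega)=\E Q(\omega),\qquad\beta(\omega)=\Prb_{sch}(\Pi_{|\omega|}=\omega).\]
Then $F=\sum_{|\omega|<r}\beta(\omega)Q(\omega)$. Adding a letter that already occurs $m$ times multiplies $\Lambda$ by $\lambda_{m+1}/\lambda_m$. In particular $\Lambda(\omega)\ge\lambda^{|\omega|}$.

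\subsection*{Mean of the truncated detection time}
Let $\tau$ be the first slot in which $\Pi$ reuses a detector, with $\tau=\infty$ if there is none. Fix an integer $L\ge1$ such that $\lambda^{L+1}/\mu\le\sigma^2/2$ for all $\theta\in[0,\Theta]$. Set
\[d=\min(r-1,\lfloor\log^2n\rfloor),\qquad\zeta=\min(d,\tau+L),\qquad\Delta=\E_{sch}\lambda^{\min(\tau,r)} .\]
We use two minorants of $F$:
\[G=\E_{sch}\sum_{j=0}^{\zeta}Q(\Pi_j),\qquad G^\circ=\E_{sch}\sum_{0\le j<\min(\tau,r)}Q(\Pi_j).\]
Since $G^\circ$ involves only words without repetitions,
\begin{equation}\label{circ}
G^\circ=\sum_Ah_A\prod_{i\in A}(q_i-\lambda),\qquad
\frac1\mu-h_\emptyset=\frac\Delta\mu=\sum_{1\le k<r}\lambda^k(1-a_k)+\frac{\lambda^r}{\mu}.
\end{equation}

\begin{Lemma}\label{mean}
We have
\begin{align}
\E G-1/\mu&\ge\sigma^2\Delta/2-C\lambda^d,\label{m1}\\
\E|G-G^\circ|&\le C(\Delta+\lambda^d).\label{m2}
\end{align}
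If $\E P_1^{-1}<\infty$, then also
\begin{equation}\label{m3}
\E|F-G^\circ|\le\lambda^{-2}\Delta\,\E P_1^{-1}.
\end{equation}
\end{Lemma}

\noindent\emph{Proof of Lemma~\ref{mean}}: Compare $\sum_{j\le\zeta}\Lambda(\Pi_j)$ with $\sum_{j\ge0}\lambda^j=1/\mu$. The omitted tail is $\lambda^{\zeta+1}/\mu$. If $\tau>d$, it equals $\lambda^{d+1}/\mu$. If $\tau\le d$, it is at most $\lambda^{d+1}/\mu+\sigma^2\lambda^\tau/2$, while $\Lambda(\Pi_\tau)\ge\lambda^\tau+\sigma^2\lambda^\tau$ by (\ref{super}). Since $\E_{sch}[\lambda^\tau;\tau\le d]\ge\Delta-\lambda^d$, we get (\ref{m1}).

Terms of $G$ that are absent from $G^\circ$ occur only when $\tau\le d$. There are then at most $L+1$ of them, each with mean at most $\lambda^{\tau-1}$. The terms of $G^\circ$ that are absent from $G$ have total mean at most $\sum_{j>d}\lambda^j$. This proves (\ref{m2}).

By (\ref{ratio}), the $l$th letter after $\Pi_{\tau-1}$ multiplies $\Lambda$ by at most $\lambda_{l+1}/\lambda_l$. So $\Lambda(\Pi_j)\le\lambda^{\tau-2}\lambda_{j-\tau+2}$ for $\tau\le j<r$. Summing over $j$ and using $\sum_m\lambda_m=\E P_1^{-1}$ gives (\ref{m3}).\done

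\subsection*{Variance and higher moments}
Let $H$ be either $G$ or $G^\circ$. Then $H=\sum_{\omega\in\mathcal W}\beta(\omega)Q(\omega)$, where $\mathcal W$ is a finite set of words that is closed under taking prefixes. No letter occurs more than $M:=L+2$ times in a word of $\mathcal W$. Put
\[\alpha=\max_{\theta\in[0,\Theta]}\frac{\lambda_{2M}}{\lambda_{2M-1}}<1 .\]
Let $K(\omega,\omega')$ be the number of distinct letters common to $\omega$ and $\omega'$, and let
\[B_l=\sum_{\omega,\omega'\in\mathcal W:\,K(\omega,\omega')=l}\beta(\omega)\beta(\omega')\Lambda(\omega\omega'),\qquad B=\sum_{l\ge1}B_l .\]

We use the decomposition of Hoeffding (1948). Let $\E_i$ denote integration over $q_i$ and let $\nabla_iX=X-\E_iX$. A square integrable $X$ is the orthogonal sum of the components $X_A=\prod_{i\in A}\nabla_i\prod_{i\notin A}\E_i\,X$. We write $X_{[k]}=\sum_{|A|=k}X_A$. The next lemma says that, whatever the scheme, the quadratic part of $H$ controls all the higher parts.

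\begin{Lemma}\label{decay}
We have $\var(H)\le B\le C\var(H)$, and
\[\|H_{[k]}\|_2^2\le C\alpha^k\|H_{[2]}\|_2^2\qquad(k\ge2).\]
\end{Lemma}

\noindent\emph{Proof of Lemma~\ref{decay}}: If $K(\omega,\omega')=0$, then $Q(\omega)$ and $Q(\omega')$ are independent. This gives $\var(H)\le B$.

Let $m_i$ and $m_i'$ be the multiplicities of $i$ in $\omega$ and $\omega'$, and put
\[c_i=\frac{\lambda_{m_i+m_i'}}{\lambda_{m_i}\lambda_{m_i'}}-1 .\]
By (\ref{super}), $c_i\ge\sigma^2$ if $i$ is a common letter, and $c_i=0$ otherwise. We have
\[Q(\omega)_A=\Lambda(\omega)\prod_{i\in A}\left(\frac{q_i^{m_i}}{\lambda_{m_i}}-1\right),\qquad\Lambda(\omega\omega')=\Lambda(\omega)\Lambda(\omega')\prod_i(1+c_i).\]
Therefore
\[\|H_{[k]}\|_2^2=\sum_{\omega,\omega'\in\mathcal W}\beta(\omega)\beta(\omega')\Lambda(\omega\omega')\,\frac{\sum_{|A|=k}\prod_{i\in A}c_i}{\prod_i(1+c_i)} .\]
The fraction lies in $[0,1]$, vanishes if $K(\omega,\omega')<k$, and is at least $(\sigma^2/2)^k$ if $K(\omega,\omega')=k$. Hence
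\begin{equation}\label{sandwich}
(\sigma^2/2)^kB_k\le\|H_{[k]}\|_2^2\le\sum_{k'\ge k}B_{k'} .
\end{equation}

Now fix $k\ge l\ge1$ and $\omega'\in\mathcal W$. Adding a letter to a word increases $K(\cdot,\omega')$ by at most one. So each $\omega\in\mathcal W$ with $K(\omega,\omega')\ge k$ can be written as $\omega_0\omega_1$, where $\omega_0\in\mathcal W$ is its shortest prefix with $K(\omega_0,\omega')=l$, and $|\omega_1|\ge k-l$. For $|\omega_1|=j$ we have
\[\Lambda(\omega\omega')\le\alpha^j\Lambda(\omega_0\omega'),\qquad\sum_{|\omega_1|=j}\beta(\omega_0\omega_1)\le\beta(\omega_0).\]
Summing over $j\ge k-l$, $\omega_0$ and $\omega'$ gives
\begin{equation}\label{prefix}
\sum_{k'\ge k}B_{k'}\le\frac{\alpha^{k-l}}{1-\alpha}B_l .
\end{equation}
The two remaining claims follow from (\ref{sandwich}) and (\ref{prefix}), taking $k=l=1$ for the first and $l=2$ for the second.\done

Define
\[\xi_i=\frac{q_i-\lambda}{\sigma\sqrt n},\qquad W=\sum_i\xi_i=\frac{\sqrt n(\mu-\pb)}{\sigma}.\]

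\begin{Lemma}\label{mom}
There are $c_0,\delta\in(0,1]$ and $C$ such that every real linear combination $X$ of $1$, $W$ and $H$ has the following properties.

$(i)$ $\|X\|_2\le C\|X_{[0]}+X_{[1]}+X_{[2]}\|_2$ and $\sum_i\|\nabla_iX\|_2^2\le C\|X\|_2^2$.

$(ii)$ $\|X\|_1\ge c_0\|X\|_2$. If $\|X\|_2>0$ and $\E X\ge-c_0\|X\|_2/3$, then
\[\Prb\left(X>c_0\|X\|_2/6\right)\ge c_0^2/36 .\]

$(iii)$ For each $1\le N\le n$ there is a set $J$ of $N$ detectors with
\[\big\|X-\E(X\mid q_i,\ i\notin J)\big\|_{2+\delta}\le C\sqrt{N/n}\,\|X\|_2 .\]
\end{Lemma}

\noindent\emph{Proof of Lemma~\ref{mom}}: The functions $1$ and $W$ have no components of order $k\ge2$. So Lemma~\ref{decay} gives
\begin{equation}\label{weighted}
\sum_k(1+k)\alpha^{-k/2}\|X_{[k]}\|_2^2\le C\|X_{[0]}+X_{[1]}+X_{[2]}\|_2^2\le C\|X\|_2^2 .
\end{equation}
Since $\sum_i\|\nabla_iX\|_2^2=\sum_kk\|X_{[k]}\|_2^2$, this proves $(i)$.

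We claim that for some $C_1\ge1$, every real polynomial $Y$ of degree at most $M$ in each variable satisfies
\begin{equation}\label{bonami}
\|Y\|_4^2\le\sum_kC_1^k\|Y_{[k]}\|_2^2 .
\end{equation}
The proof is the usual induction for Bonami's lemma (O'Donnell (2014), Chapter 9). Polynomials $y$ of degree at most $M$ in one variable satisfy $\|y\|_\infty\le C_0\|y\|_2$, because they form a finite dimensional space. The constant is uniform in $\theta$, since $e^{-\Theta}\le d\nu_\theta/d\nu\le e^\Theta$. Take an orthonormal basis $1,y_1,\ldots,y_m$ of this space, where $m\le M$. Write $Y=Y_0+U$ with $U=\sum_{j\ge1}y_j(q_n)Y_j$, where no $Y_j$ depends on $q_n$. Then $\E Y_0^3U=0$ and $4|Y_0U^3|\le2Y_0^2U^2+2U^4$, so
\[\E Y^4\le\E Y_0^4+8\E Y_0^2U^2+3\E U^4\le\left(\|Y_0\|_4^2+4\|U\|_4^2\right)^2 .\]
Also $\|U\|_4^2\le C_0^2M\sum_{j\ge1}\|Y_j\|_4^2$. Induction on $n$ gives (\ref{bonami}) with $C_1=4C_0^2M$.

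By (\ref{bonami}) and H\"older's inequality, $\|Y_{[k]}\|_{2+\delta}\le C_1^{k\delta/2}\|Y_{[k]}\|_2$. Choose $\delta$ so that $C_1^{\delta/2}\le\alpha^{-1/8}$. The triangle and Cauchy--Schwarz inequalities then give
\begin{equation}\label{hyper}
\|Y\|_{2+\delta}^2\le C\sum_k\alpha^{-k/2}\|Y_{[k]}\|_2^2 .
\end{equation}
By (\ref{weighted}) and (\ref{hyper}), $\|X\|_{2+\delta}\le C\|X\|_2$, and H\"older's inequality gives $\|X\|_1\ge c_0\|X\|_2$. Under the further hypothesis of $(ii)$, we have $\E X^+=(\|X\|_1+\E X)/2\ge c_0\|X\|_2/3$. The Paley--Zygmund inequality for $X^+$ completes the proof of $(ii)$.

For $(iii)$, the function $Y=X-\E(X\mid q_i,\ i\notin J)$ is the sum of the $X_A$ with $A\cap J\ne\emptyset$. A uniformly random $J$ of size $N$ meets $A$ with probability at most $|A|N/n$. By (\ref{weighted}), the average over $J$ of the right side of (\ref{hyper}) is thus at most $C(N/n)\|X\|_2^2$.\done

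\subsection*{Distribution of the truncated detection time}
For the rest of this section we assume (\ref{round}), so that $\lambda^d$ is smaller than every power of $1/n$. Put
\[V=\frac{\mu^2\sqrt n}{\sigma}\left(G-\frac1\mu\right),\qquad Z=V-W,\qquad\rho=\|Z\|_2 .\]
Lemma~\ref{mom} applies to $Z$. By (\ref{m1}), for all large $n$,
\begin{equation}\label{EZ}
\E Z\ge-\frac1n,\qquad\Delta+\lambda^d\le C\left(\frac{\rho}{\sqrt n}+\frac1n\right).
\end{equation}
The next estimate will be used to show that $W$ and $Z$ are nearly independent.

\begin{Lemma}\label{gam}
Fix $R$. If $\rho\le R$, then $\Gamma:=\sum_i\xi_i\nabla_iZ$ satisfies $\|\Gamma\|_2\le Cd/\sqrt n$ for all large $n$.
\end{Lemma}

\noindent\emph{Proof of Lemma~\ref{gam}}: We have $\Gamma=(\mu^2/\sigma^2)D-\sum_i\xi_i^2$, where
\[D=\E_{sch}\sum_{j=0}^\zeta D(\Pi_j),\qquad D(\omega)=\sum_i(q_i-\lambda)\nabla_iQ(\omega).\]
The sum $\sum_i\xi_i^2$ has mean $1$ and variance $O(1/n)$. So it suffices to prove that $\|D-\sigma^2/\mu^2\|_2\le Cd/\sqrt n$.

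We can bound $|D(\omega)|$ by a sum of at most $2d$ terms, each equal to $Q(\omega)$ or to some $\E_iQ(\omega)$. Each term has mean $\Lambda(\omega)$. By (\ref{super}), the product of a term for $\omega$ and a term for $\omega'$ has mean at most $\Lambda(\omega\omega')$. So the covariance of $D(\omega)$ and $D(\omega')$ is at most $8d^2\Lambda(\omega\omega')$, and it vanishes when $K(\omega,\omega')=0$. Lemma~\ref{decay} gives
\[\var(D)\le8d^2B\le Cd^2\var(G)\le Cd^2(1+\rho)^2/n .\]

For $j<\tau$ we have $\E D(\Pi_j)=j\sigma^2\lambda^{j-1}$, and $\sum_{j\ge0}j\sigma^2\lambda^{j-1}=\sigma^2/\mu^2$. The part of this series with $j\ge\tau':=\min(\tau,d+1)$ is $O(d\lambda^{\tau'})$. There are at most $L+1$ indices with $\tau\le j\le\zeta$, and for each of them $|\E D(\Pi_j)|\le2d\lambda^{\tau-1}$. Hence $\E D-\sigma^2/\mu^2=O(d(\Delta+\lambda^d))$, which is $O(d/\sqrt n)$ by (\ref{EZ}).\done

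From now on, $e_n$ denotes a nonnegative sequence that is $O(n^{-1/2})$ in general and $o(n^{-1/2})$ if $\nu$ is nonlattice. It may change from line to line, but it does not depend on $\theta$ or on the scheme. Put
\[\gamma_0=-\frac{\kappa_3}{6\sigma^3},\qquad\gamma=\gamma_0+\frac\sigma\mu .\]

\begin{Lemma}\label{edge}
Fix $R$. Uniformly over $z\in\mathbb R$ and over schemes with $\rho\le R$,
\begin{equation}\label{edgeV}
\left|\Prb(V>z)-\E\Pb(z-Z)-\frac{\gamma(z^2-1)\varphi(z)}{\sqrt n}\right|\le o(1)\rho^2+e_n .
\end{equation}
Moreover,
\begin{equation}\label{edgeW}
\left|\Prb(W>z)-\Pb(z)-\frac{\gamma_0(z^2-1)\varphi(z)}{\sqrt n}\right|\le e_n ,
\end{equation}
and the same bound holds for $\Prb(W\ge z)$.
\end{Lemma}

Estimate (\ref{edgeW}) is the classical Edgeworth expansion. We include it to record its uniformity in $\theta$.\medskip

\noindent\emph{Proof of Lemma~\ref{edge}}: For real $t$ let $w=t/(\sigma\sqrt n)$ and $\chi=\E e^{\ii w(q_1-\lambda)}$, so that $\E e^{\ii tW}=\chi^n$. By Taylor's formula,
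\begin{equation}\label{chi1}
\chi^n=e^{-t^2/2}\left(1+\frac{\gamma_0(\ii t)^3}{\sqrt n}+O\Big(\frac{t^4+t^6}{n}\Big)\right)\qquad(|t|\le n^{1/15}).
\end{equation}
For a sufficiently small constant $A>0$ we also have
\begin{equation}\label{chi2}
|\chi|\le e^{-ct^2/n}\qquad(|t|\le A\sqrt n).
\end{equation}
If $\nu$ is nonlattice, so is each $\nu_\theta$, and $|\chi|<1$ for $w\ne0$. By compactness in $(w,\theta)$, (\ref{chi2}) then holds for every fixed $A$, with $c=c(A)>0$.

Let $f(x)=e^{\ii tx}-1-\ii tx$ and $g(u)=\E[e^{\ii uW}f(Z)]$. Then
\begin{equation}\label{split}
\E e^{\ii tV}=\E\big[e^{\ii tW}(1+\ii tZ)\big]+g(t).
\end{equation}

\emph{Step 1: the term $g(t)$.} We derive a differential equation for $g$, as in the method of Tikhomirov (1980). We have $|f''|\le t^2$, $|f'(x)|\le t^2|x|$ and $|f(x)|\le t^2x^2/2$. Since $\E_iZ$ does not depend on $q_i$,
\begin{align*}
\E\big[\xi_ie^{\ii uW}f(Z)\big]={}&\E\big[\xi_ie^{\ii u\xi_i}\big]\;\E\big[e^{\ii u(W-\xi_i)}f(\E_iZ)\big]\\
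&+\E\big[e^{\ii uW}f'(Z)\,\xi_i\nabla_iZ\big]+O\big(t^2\|\nabla_iZ\|_2^2/\sqrt n\big).
\end{align*}
In the product on the first line, the first factor is $\ii u/n+O(u^2n^{-3/2})$. The second factor has modulus at most $t^2\rho^2$ and equals
\[g(u)+O\big(t^2\rho\|\nabla_iZ\|_2+|u|t^2\rho^2/\sqrt n\big).\]
By Lemma~\ref{mom}$(i)$, $\sum_i\|\nabla_iZ\|_2^2\le C\rho^2$ and so $\sum_i\|\nabla_iZ\|_2\le C\rho\sqrt n$. Summing over $i$ and using Lemma~\ref{gam} and $\rho\le R$, we get
\[|g'(u)+ug(u)|\le\frac{Ct^2(1+u^2)\rho^2}{\sqrt n}+t^2\rho\|\Gamma\|_2\le\frac{Ct^2(1+u^2)d\rho}{\sqrt n}.\]
Integrating the derivative of $e^{u^2/2}g(u)$ from $0$ to $t$ yields
\begin{equation}\label{step1}
g(t)=e^{-t^2/2}\,\E f(Z)+O\big(|t|^3(1+t^2)d\rho/\sqrt n\big).
\end{equation}

\emph{Step 2: the term linear in $Z$.} Let $|t|\le n^{1/15}$ and put $\widetilde\E X=\chi^{-n}\E[e^{\ii tW}X]$. This is integration against a product of $n$ copies of a complex measure of total mass one. Its moments satisfy
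\[\widetilde\E q_1^m=\lambda_m(1+O(|w|)),\qquad y:=\widetilde\E q_1-\lambda=\ii w\sigma^2+O(w^2).\]
With $\tau'=\min(\tau,d+1)$ as before, summing a geometric series gives
\[\widetilde\E G-\frac{1}{\mu-y}=\E_{sch}\left[\sum_{\tau\le j\le\zeta}\widetilde\E Q(\Pi_j)-\frac{(\lambda+y)^{\tau'}}{\mu-y}\right].\]
Since $d|w|\to0$, each term in the bracket is $1+O(d|w|)$ times its value at $t=0$. At $t=0$ the absolute values of these terms add up to $O(\lambda^{\tau'})$. So the left side equals $\E G-1/\mu+O(d|w|(\Delta+\lambda^d))$. Now use $\widetilde\E W=y\sqrt n/\sigma$, the identity
\[\frac1{\mu-y}-\frac1\mu-\frac{y}{\mu^2}=\frac{y^2}{\mu^2(\mu-y)},\]
and (\ref{EZ}). We obtain
\begin{equation}\label{step2}
\widetilde\E Z=\E Z-\frac{\sigma t^2}{\mu\sqrt n}+O\left(\frac{|t|^3}{n}+d|t|\Big(\frac\rho{\sqrt n}+\frac1n\Big)\right).
\end{equation}

The function $\Psi(z)=\E\Phi(z-Z)-\gamma(z^2-1)\varphi(z)/\sqrt n$ has a uniformly bounded derivative, and its Fourier--Stieltjes transform is
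\[\widehat\Psi(t)=e^{-t^2/2}\left(\E e^{\ii tZ}+\gamma(\ii t)^3/\sqrt n\right).\]
The first term on the right of (\ref{split}) is $\chi^n(1+\ii t\widetilde\E Z)$. So (\ref{chi1}), (\ref{step1}) and (\ref{step2}) give
\begin{equation}\label{smallt}
\big|\E e^{\ii tV}-\widehat\Psi(t)\big|\le C|t|(1+t^4)\,d\left(\frac\rho{\sqrt n}+\frac1n\right)\qquad(|t|\le n^{1/15}).
\end{equation}

\emph{Step 3: large $t$.} Let $\log n\le|t|\le A\sqrt n$, with $A$ as in (\ref{chi2}). We isolate a block of variables, as is done for $U$-statistics in Bickel, G\"otze and van Zwet (1986). Put
\[N=2d+\left\lceil\frac{n\log^2n}{2t^2}\right\rceil,\]
which is at most $n$ for large $n$. Take $J$ from Lemma~\ref{mom}$(iii)$, and write $Z=Z'+Y$ with $Z'=\E(Z\mid q_i,\ i\notin J)$. Then $|t|\,\|Y\|_{2+\delta}\le C\rho\log n$, and so
\[\E e^{\ii tV}=\E\left[e^{\ii t(W+Z')}\left(1+\ii tY-\tfrac12t^2Y^2\right)\right]+O\big((\rho\log n)^{2+\delta}\big).\]
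By the definition of $G$, both $Z$ and $Y$ are sums of functions of at most $d$ variables, whose supremum norms add up to $O(n)$. Hence $1+\ii tY-\frac12t^2Y^2$ is a sum of functions of at most $2d$ variables, whose supremum norms add up to $O(n^3)$. For each of these functions, at least $N-2d$ variables of $J$ enter the expectation only through $W$. Integrating them out produces a factor of modulus at most $|\chi|^{N-2d}\le e^{-(c/2)\log^2n}$. Since also $\widehat\Psi(t)=O(1/n)$ in this range,
\begin{equation}\label{larget}
\big|\E e^{\ii tV}-\widehat\Psi(t)\big|\le C_A\big((\rho\log n)^{2+\delta}+1/n\big)\qquad(\log n\le|t|\le A\sqrt n).
\end{equation}

\emph{Step 4: inversion.} Esseen's smoothing inequality (Petrov (1975), Chapter V) states that, with an absolute constant $C$ and for every $t_0>0$,
\[\sup_z|\Prb(V\le z)-\Psi(z)|\le C\int_{-t_0}^{t_0}\frac{|\E e^{\ii tV}-\widehat\Psi(t)|}{|t|}\,dt+\frac{C\sup|\Psi'|}{t_0}.\]
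If $\rho\ge n^{-1/40}$, take $t_0=n^{1/15}$. By (\ref{smallt}) the right side is $O(dn^{-1/6}+n^{-1/15})$, which is $o(1)\rho^2$.

If $\rho<n^{-1/40}$, take $t_0=A\sqrt n$. By (\ref{smallt}), the range $|t|\le\log n$ contributes $O(n^{-1/2-1/40}\log^7n)$. By (\ref{larget}), the remaining range contributes at most $C_A(\rho^2n^{-\delta/40}\log^4n+n^{-1}\log n)$. The last term is at most $C/(A\sqrt n)$ with $C$ independent of $A$. Since $A$ is arbitrary for nonlattice $\nu$, this proves (\ref{edgeV}).

The same smoothing inequality with $t_0=A\sqrt n$, together with (\ref{chi1}) and (\ref{chi2}), gives (\ref{edgeW}). The bound for $\Prb(W\ge z)$ follows by taking limits from the left.\done

We now show that far enough in the tail, the noise $Z$ costs more than the error term $o(1)\rho^2$ in (\ref{edgeV}) can recover. Put $z_0=z_0(\Theta)=117/c_0^3$, and note that
\begin{equation}\label{z0}
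\Pb(z_0)\le z_0^{-2}\le c_0^2/144 .
\end{equation}

\begin{Lemma}\label{tail}
For each $z_1>z_0$ there is $c>0$ such that for all large $n$, every scheme and every $z\in[z_0,z_1]$,
\[\Prb(V>z)\ge\Pb(z)+\frac{\gamma(z^2-1)\varphi(z)}{\sqrt n}+c\min(\rho^2,1)-e_n .\]
\end{Lemma}

\noindent\emph{Proof of Lemma~\ref{tail}}: Suppose first that $\rho\ge12z/c_0$. By (\ref{EZ}) and Lemma~\ref{mom}$(ii)$, $\Prb(Z>2z)\ge c_0^2/36$. Chebyshev's inequality and (\ref{z0}) give
\[\Prb(V>z)\ge\Prb(Z>2z)-\Prb(W<-z)\ge\Pb(z)+c_0^2/72 ,\]
which suffices.

Now let $\rho<12z/c_0$. Define
\[\psi(x)=\frac{\Pb(z-x)-\Pb(z)}{\varphi(z)}-x=\int_0^x\big(e^{zu-u^2/2}-1\big)\,du .\]
We claim that for all real $x$,
\begin{equation}\label{psi}
\psi(x)\ge\tfrac13\min(x^2,|x|)-2x^2/z^2 .
\end{equation}
For $x<0$ we have $\psi(x)\ge\int_0^{|x|}(1-e^{-u})du\ge\frac13\min(x^2,|x|)$. For $0\le x\le z$ the integrand is at least $zu/2\ge u$, so $\psi(x)\ge x^2/2$. For $z<x\le z^2$ we have $\psi(x)\ge1/(4\varphi(z))-z^2\ge z^2\ge x$, because $z\ge117$. For $x>z^2$ we have $\psi(x)\ge-x\ge x-2x^2/z^2$. This proves (\ref{psi}).

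By the Cauchy--Schwarz inequality and Lemma~\ref{mom}$(ii)$,
\[\E\min(Z^2,|Z|)\ge\E\frac{Z^2}{1+|Z|}\ge\frac{\|Z\|_1^2}{1+\|Z\|_1}\ge\frac{c_0^2\rho^2}{1+\rho}\ge\frac{c_0^3\rho^2}{13z}\ge\frac{9\rho^2}{z^2}.\]
So $\E\psi(Z)\ge\rho^2/z^2$, and (\ref{EZ}) gives
\[\E\Pb(z-Z)\ge\Pb(z)+\varphi(z)\left(\frac{\rho^2}{z^2}-\frac1n\right).\]
The lemma now follows from (\ref{edgeV}) with $R=12z_1/c_0$.\done

\section{Proof of Theorem~\ref{main}}\label{pf1}
From now on $\Prb$, $\mu$ and $\sigma$ refer to $\nu$ again, and $\Prb_\theta$, $\mu_\theta$ and $\sigma_\theta$ refer to $\nu_\theta$. We take
\[\epsilon_0=\Pb(z_0(1)+2).\]
Let $e^{-nI(x_0)}\le\epsilon\le\epsilon_0$ and $x=x_n(\epsilon)$. By the definition of the quantile,
\begin{equation}\label{quant}
\Prb(\pb<x)\le\epsilon\le\Prb(\pb\le x),
\end{equation}
and Chernoff's bound gives $x\ge x_0$. All estimates below are uniform in $\epsilon$.

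We first choose a tilt under which $x$ lies a fixed number of standard deviations below the mean. If $x\ge\mu_1$, let $\Theta=1$. Otherwise let $\Theta=\theta(x_0)$. In both cases put $z=z_0(\Theta)+1$. For large $n$ we have $x<\mu-z\sigma/\sqrt n$. In the first case this follows from (\ref{quant}) and the central limit theorem, since $\epsilon_0<\Pb(z)$. In the second it follows from $x<\mu_1<\mu$. Also $\mu_\Theta\le x$. By continuity there is $\theta\in[0,\Theta]$ with
\begin{equation}\label{tilt}
x=\mu_\theta-z\sigma_\theta/\sqrt n .
\end{equation}
In particular $\sigma_\theta^2=v(x)+o(1)$. Below, $W,V,\gamma_0$ and $\gamma$ are those of $\nu_\theta$, so that $\{\pb\le x\}=\{W\ge z\}$. The likelihood ratio $d\Prb/d\Prb_\theta$ equals $\ell(\pb)$, where $\ell(y)$ is a positive multiple of $e^{\theta ny}$.

\subsection*{Lower bound}
Fix $\eta>0$, and put $u=(\sigma_\theta/\mu_\theta)(z^2-1)-\eta$ and
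\[s=\frac1{\mu_\theta}+\frac{\sigma_\theta}{\mu_\theta^2\sqrt n}\left(z+\frac{u}{\sqrt n}\right).\]
Expanding $1/x$ by means of (\ref{tilt}) gives
\begin{equation}\label{sval}
s=\frac1x-\frac{v(x)}{nx^3}-\frac{\eta\sigma_\theta}{n\mu_\theta^2}+o\!\left(\frac1n\right).
\end{equation}
Consider any scheme. We use $F\ge G$, Lemma~\ref{tail} with $z_1=z_0(\Theta)+2$, and (\ref{edgeW}) to get
\begin{align*}
\Prb_\theta(F>s)&\ge\Prb_\theta\left(V>z+u/\sqrt n\right)\\
&\ge\Pb(z)+\frac{(\gamma(z^2-1)-u)\varphi(z)}{\sqrt n}-e_n-O(1/n)\\
&\ge\Prb_\theta(\pb\le x)+\frac{\eta\varphi(z)}{\sqrt n}-e_n-O(1/n).
\end{align*}
Here $e_n$ does not depend on $\eta$. So $\Prb_\theta(F>s)>\Prb_\theta(\pb\le x)$ for all large $n$, provided that $\eta$ is a sufficiently large constant. If $\nu$ is nonlattice, every $\eta>0$ will do.

We return to $\Prb$ by the Neyman--Pearson argument. Since $\ell$ is nondecreasing,
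\[\big(\mathbf 1\{F>s\}-\mathbf 1\{\pb\le x\}\big)\big(\ell(\pb)-\ell(x)\big)\ge0 .\]
Integrating against $\Prb_\theta$ gives
\[\Prb(F>s)-\Prb(\pb\le x)\ge\ell(x)\big(\Prb_\theta(F>s)-\Prb_\theta(\pb\le x)\big)>0 .\]
By (\ref{quant}), every scheme has $\Prb(F>s)>\epsilon$, and so $T_{cap}(n,\epsilon)\ge s$. With (\ref{sval}), this proves the lower bounds in (\ref{main1}) and (\ref{main2}).

\subsection*{Upper bound}
Let $\Pi$ be the shuffled round robin and let $\qb=1-\pb$. Let $E_j$ be the average of $\prod_{i\in A}q_i$ over the sets $A$ of size $j$. For $j=kn+l$ with $0\le l<n$, the $j$th term of (\ref{Fdef}) is $E_n^kE_l$. By Maclaurin's inequality this is at most $\qb^{\,j}$. Hence $F\le1/\pb$, and (\ref{quant}) gives $T_\Pi(\epsilon)\le1/x$. This completes the proof of (\ref{main1}).

Now let $\nu$ be nonlattice and fix $\eta\in(0,1)$. Put $y_i=q_i-\qb$ and $\widehat\sigma^2=n^{-1}\sum_iy_i^2$. The elementary symmetric polynomials of the $y_i$ of degrees $1$ and $2$ are $0$ and $-n\widehat\sigma^2/2$. By Newton's identities, the one of fixed degree $l$ is $O(n^{\lfloor l/2\rfloor})$. So for each fixed $j\ge2$, uniformly in the configuration,
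\[E_j=\qb^{\,j}-\binom j2\qb^{\,j-2}\,\frac{\widehat\sigma^2}{n}+O(n^{-2}).\]
The series $\sum_{j\ge2}\binom j2\qb^{\,j-2}=\pb^{\,-3}$ converges uniformly on $\pb\ge x_0/2$. Use the last display for a large fixed number of terms of (\ref{Fdef}), and the bound $\qb^{\,j}$ for the others. For all large $n$ we get
\begin{equation}\label{shuffle}
F\le\frac1\pb-\frac{\widehat\sigma^2}{n\pb^{\,3}}+\frac\eta n\qquad\text{on }\{\pb\ge x_0/2\}.
\end{equation}

Put
\[s=\frac1x-\frac{\sigma_\theta^2}{nx^3}+\frac{4\eta}{n},\qquad x'=x-\frac{\eta x_0^2}{n},\qquad v'=\sigma_\theta^2-\eta x_0^3 .\]
For large $n$ the function $y\mapsto1/y-v'/(ny^3)$ is decreasing on $[x_0/2,1]$, and its value at $x'$ is at most $s-2\eta/n+O(n^{-2})$. By (\ref{shuffle}), we therefore have $F\le s$ whenever $\pb\ge x'$ and $\widehat\sigma^2\ge v'$. Also $F>s$ forces $\pb<1/s\le x+C/n$. Hence
\[\Prb(F>s)\le\Prb(\pb<x)-\Prb(x'\le\pb<x)+\Prb\left(\widehat\sigma^2<v',\ \pb\le x+C/n\right).\]
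Under $\Prb_\theta$, the event $\{x'\le\pb<x\}$ has probability at least $c/\sqrt n$. This follows from (\ref{edgeW}), since now $e_n=o(n^{-1/2})$. On this event $\ell(\pb)\ge c\,\ell(x)$. The last event has $\Prb_\theta$-probability $O(1/n)$, by Chebyshev's inequality for the first two sample moments, and on it $\ell(\pb)\le C\ell(x)$. So for all large $n$,
\[\Prb(F>s)\le\epsilon-\ell(x)\left(\frac{c}{\sqrt n}-\frac Cn\right)\le\epsilon .\]
Thus $T_\Pi(\epsilon)\le s$. Since $\eta$ is arbitrary, (\ref{main2}) follows.\done

\noindent\emph{Proof of Corollary~\ref{cor}}: For fixed $\epsilon=\Pb(z)$, inverting (\ref{edgeW}) at $\theta=0$ gives
\[x_n(\epsilon)=\mu-\frac{\sigma}{\sqrt n}\left(z+\frac{\gamma_0(z^2-1)}{\sqrt n}+O\Big(e_n+\frac1n\Big)\right).\]
Substituting this into Theorem~\ref{main}, and using $v(\mu)=\sigma^2$, proves $(i)$.

For $(ii)$ we use the theorem of Bahadur and Ranga Rao (1960), in the uniform version of Petrov (1965). For $y$ in a compact subset of $(p_{min},\mu)$ and $n$ large, the ratio of $\Prb(\pb\le y)$ to
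\[\varpi_n(y)=\frac{e^{-nI(y)}}{\theta(y)\sqrt{2\pi nv(y)}}\]
lies between two positive constants. If $\nu$ is nonlattice, the ratio tends to $1$ uniformly.

Since $I'=-\theta$, we have $\varpi_n(x+u/n)\sim e^{\theta(x)u}\varpi_n(x)$ for each fixed real $u$. So for $\epsilon=e^{\theta(x)u}\varpi_n(x)$ we have $x_n(\epsilon)=x+(u+O(1))/n$. Theorem~\ref{main}, with any $x_0\in(p_{min},x)$, gives
\[T_{cap}(n,\epsilon)=\frac1x-\frac{u+v(x)/x+O(1)}{nx^2}.\]
The $O(1)$ terms are eventually bounded by a constant independent of $u$, and they tend to zero if $\nu$ is nonlattice. If $T_{cap}(n,\epsilon)<1/x$ then $\epsilon_n^*\le\epsilon$, and if $T_{cap}(n,\epsilon)>1/x$ then $\epsilon_n^*\ge\epsilon$. Taking $u$ large and of either sign shows that $\epsilon_n^*$ has the order of $\varpi_n(x)$. For nonlattice $\nu$, letting $u$ approach $-v(x)/x$ from both sides gives the stated constant.\done

\section{Proof of Theorem~\ref{char}}\label{pf2}
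We apply Section~\ref{prelim} with $\Theta=1$ and $\theta=0$. By (\ref{z0}) we have $\epsilon<c_0^2/36$. By (\ref{circ}), condition $(a1)$ is equivalent to $\Delta\to0$. Under (\ref{round}), condition $(b1)$ is equivalent to $\sqrt n\Delta\to0$.\medskip

\noindent\emph{Proof of $(i)$}: Suppose that $\limsup T_\Pi(\epsilon)\le1/\mu$, and let $X=G-1/\mu$. By (\ref{m1}), $\E X\ge-o(1)$. If $\|X\|_2\ge\eta>0$ along a subsequence, then Lemma~\ref{mom}$(ii)$ gives
\[\Prb\left(F>1/\mu+c_0\eta/6\right)\ge c_0^2/36>\epsilon\]
for infinitely many $n$, a contradiction. So $\|X\|_2\to0$. Since $F\ge G$, it follows that $T_\Pi(\epsilon)\to1/\mu$. By (\ref{m1}) we also get $\Delta\to0$, which is $(a1)$. In the sum $B$ for $H=G$, keep only the pairs of words of length $k$ without repetitions. For fixed $k$ and large $n$, Lemma~\ref{decay} then gives
\[\lambda^{2k}\big(1-b_k-2(1-a_k)\big)\le B\le C\var(G)\longrightarrow0 .\]
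This proves $(a2)$.

Conversely, suppose that $(a1)$ and $(a2)$ hold and that $\E P_1^{-1}<\infty$. Then $\E G^\circ\to1/\mu$ by (\ref{circ}), and $\E|F-G^\circ|\to0$ by (\ref{m3}). Since $\Lambda(\omega\omega')\le\alpha^{|\omega|+|\omega'|}$ for $\omega,\omega'\in\mathcal W$, Lemma~\ref{decay} and dominated convergence give
\[\var(G^\circ)\le\sum_{1\le j,k<r}\alpha^{j+k}\left(1-b_{\max(j,k)}\right)\longrightarrow0 .\]
So $F\to1/\mu$ in probability.

Finally let $\E P_1^{-1}=\infty$. With $m=\min(r,\lfloor n^{1/4}\rfloor)$ we have $A_n:=\sum_{j<m}\lambda_j\to\infty$. With probability $A_n^{-1/2}$, let $\Pi$ consult one uniformly chosen detector throughout the round. Otherwise let it follow the shuffled round robin. For fixed $k$ and large $n$ we have $a_k\ge1-A_n^{-1/2}$. Each $\Pi(t)$ is uniform, so $1-b_k\le k^2/n$. Thus $(a1)$ and $(a2)$ hold. However,
\[F\ge A_n^{-1/2}\cdot\frac1n\sum_{i=1}^n\sum_{j<m}q_i^j .\]
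The average on the right has mean $A_n$ and variance at most $m^2/n\to0$. So $F\to\infty$ in probability.\done

\noindent\emph{Proof of $(ii)$}: Let $\Pb(z)=\epsilon$, so that $z>z_0$. By Corollary~\ref{cor}$(i)$, condition (\ref{second}) is equivalent to
\begin{equation}\label{second2}
\frac{\mu^2\sqrt n}{\sigma}\left(T_\Pi(\epsilon)-\frac1\mu\right)\longrightarrow z .
\end{equation}
Put $Z^\circ=(\mu^2\sqrt n/\sigma)(G^\circ-1/\mu)-W$. By (\ref{circ}),
\[\sum_{k=0}^2\|Z^\circ_{[k]}\|_2^2=\frac{\mu^4n}{\sigma^2}\left(\frac{\Delta^2}{\mu^2}+\sigma^2\sum_i\Big(h_{\{i\}}-\frac1{n\mu^2}\Big)^2+\sigma^4\sum_{i<j}h_{\{i,j\}}^2\right).\]
By parts $(i)$ and $(ii)$ of Lemma~\ref{mom}, conditions $(b1)$--$(b3)$ together are therefore equivalent to $\|Z^\circ\|_1\to0$.

Suppose that (\ref{second2}) holds, and fix $\eta\in(0,1)$. Since $G\le F$, we have $\Prb(V>z+\eta)\le\epsilon$ for all large $n$. Lemma~\ref{tail} with $z_1=z+1$ gives
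\[c\,\limsup_{n\to\infty}\min(\rho^2,1)\le\Pb(z)-\Pb(z+\eta).\]
Letting $\eta\to0$ shows that $\rho\to0$. Then $\sqrt n(\Delta+\lambda^d)\to0$ by (\ref{EZ}), and so $\|Z-Z^\circ\|_1\to0$ by (\ref{m2}). Hence $\|Z^\circ\|_1\to0$, and $(b1)$--$(b3)$ hold.

Conversely, suppose that $(b1)$--$(b3)$ hold and that $\E P_1^{-1}<\infty$. Then $\|Z^\circ\|_1\to0$, and $\sqrt n\,\E|F-G^\circ|\to0$ by (\ref{m3}). So $(\mu^2\sqrt n/\sigma)(F-1/\mu)-W\to0$ in probability. The central limit theorem for $W$ now gives (\ref{second2}).\done

\end{document}
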